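# The Exact Accuracy of the Drift Diffusion Approximation of Hawkes Counter Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hawkes counter model describes a decision as a race between the spike counts of the output neurons of a network. Jaffard, Mezzadri, Reynaud-Bouret and Tanré coupled $n$ copies of this network, with synapses acting for a time $n^{-1/2}$, to a Drift Diffusion Model (DDM) at distance $O(n^{1/4}(\log n)^{3/4})$. We determine how far this bound can be improved, constant included. For a synaptic kernel of fixed shape, the smallest distance over all couplings is $(\kappa+o(1))\,n^{1/4}(\log n)^{1/2}$, where $\kappa>0$ is given by a variational formula. More generally, it is $(\kappa+o(1))\sqrt{2nS\log(1/S)}$ for every synaptic time scale $S$ with $(\log n)/n\ll S\ll1$, and this extends to recurrent networks. We also find the exact accuracy for reaction times, uniformly in the threshold. The proof rests on a general coupling theorem for Gaussian measures, in which the optimal constant is the Hausdorff distance between their Cameron–Martin balls. For one output neuron, $\kappa$ is strictly smaller than the constant given by the best time-invariant linear coupling.

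**Keywords:** Hawkes process, Drift diffusion model, Strong approximation, Optimal coupling, Gaussian isoperimetry

**MSC Classification:** 60F15, 60G55, 60G15

## 1 Introduction

A decision can be modeled at the level of behavior or at the level of neurons, and one would like to know how closely the two descriptions agree. At the first level, the Drift Diffusion Model (DDM) of Ratcliff (1978) represents evidence by a Brownian motion with drift. At the second, Jaffard et al. (2025) represent it by the spike counts of a Hawkes network. Their Theorem 3.6 links the two. For $n$ copies of the network and a kernel supported in $[0,n^{-1/2}]$, it gives a coupling whose trajectories differ by $O(n^{1/4}(\log n)^{3/4})$ on bounded intervals and whose hitting times differ by $O((\log n/n)^{3/4})$. For Poisson counters, the same authors obtain $O(\log n)$ and $O(\log n/n)$. However, they give no lower bound, so their work does not show whether the loss is necessary.

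Couplings of this kind go back to Komlós et al. (1975), whose logarithmic bound was extended to random vectors by Einmahl (1989) and Zaitsev (1998). Its optimality is proved by comparing the largest local increments of the two processes (Bártfai, 1966; Erdős and Rényi, 1970). For Hawkes processes, the functional central limit theorem is due to Bacry et al. (2013). Quantitative diffusion approximations in several regimes appear in Chevallier et al. (2021), Besançon et al. (2024), Coutin et al. (2025) and Massat (2026). For interpolated Gaussian walks, Lototsky (2022) gives matching orders in the uniform norm. To our knowledge, none of these works identifies the leading constant of the best coupling.

Exact answers are known for the mean square error. Two stationary Gaussian processes are then best coupled by filtering the same white noise (Gray et al., 1975; see also Rüschendorf and Sei, 2012). However, a threshold can be crossed at any time, so a decision model calls for the uniform norm. We will see that linear filters are not optimal for this norm.

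The present work finds the optimal error, with its constant. We first couple two arbitrary centered Gaussian vectors so that their distance has the best possible Gaussian tail (Theorem 2.1). We deduce the exact error for two stationary Gaussian processes on a long interval (Theorem 2.2). We then obtain the exact error between a Hawkes counter and its DDM, for trajectories (Theorem 3.4) and for reaction times (Theorem 3.5). The lower bounds use the classical comparison of extreme increments. The main point is that this comparison, once optimized over all local linear statistics, is the only obstruction.

Section 2 treats Gaussian models and Section 3 the Hawkes counter model. Section 4 studies the constant for the network of Jaffard et al. (2025). Appendix A collects the notation and Appendix B contains the proofs.

## 2 Coupling of Gaussian models

### 2.1 Framework

A coupling is any joint law with the prescribed marginals. Couplings that share a marginal can be glued along it, and we do so freely.

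Let $J$ be a finite set. For $v\in\mathbb R^J$ we write $|v|_1=\sum_j|v^j|$. For a path $Z$ with values in $\mathbb R^J$ we write
$$\|Z\|_{[s,t]}=\sup_{s\le u\le t}\max_{j\in J}|Z^j_u|.$$
We set $r_L=\sqrt{2\log L}$ and denote the standard normal tail by $\bar\Phi$. The symbol $o_P(1)$ stands for a variable tending to $0$ in probability. The symbol $\Box$ stands for a positive constant that may depend on the fixed model and on its subscripts, and may change at each occurrence.

### 2.2 Gaussian vectors

Let $X$ be a centered Gaussian vector in a separable Banach space $E$. Let $M_X$ be a median of $\|X\|$. For $f\in E^*$, let $\sigma_X(f)$ be the standard deviation of $f(X)$.

**Theorem 2.1.** *Let $X,Y$ be centered Gaussian vectors in $E$, and let*
$$\kappa=\sup_{\|f\|\le1}|\sigma_X(f)-\sigma_Y(f)|.$$
*There is a coupling such that, for all $r\ge0$,*
$$\mathbb P\big(\|X-Y\|>M_X+M_Y+\kappa r\big)\le2\bar\Phi(r).\tag{1}$$
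*No coupling satisfies (1) with a smaller number in place of $\kappa$, even if $M_X+M_Y$ is replaced by a larger constant.*

The function $\sigma_X$ is the support function of the unit ball $K_X$ of the Cameron–Martin space of $X$. Hence $\kappa$ is the Hausdorff distance between $K_X$ and $K_Y$. A linear coupling must match these two ellipsoids through linear maps. Theorem 2.1 allows each rare value of one vector to be matched separately with a nearby value of the other that is no rarer. The proof, in Appendix B.2, checks Strassen's marriage condition by Gaussian isoperimetry.

### 2.3 Stationary Gaussian processes

A *moving average* is a process $X_t=\int_{\mathbb R}h(t-s)\,dB_s$, where $B$ is a standard Brownian motion of any finite dimension and $h$ is a square integrable matrix function. For two moving averages with values in $\mathbb R^J$, let
$$\kappa(X,Y)=\sup\Big|\operatorname{sd}\Big(\sum_kv_k\cdot X_{t_k}\Big)-\operatorname{sd}\Big(\sum_kv_k\cdot Y_{t_k}\Big)\Big|.\tag{2}$$
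Here $\operatorname{sd}$ is the standard deviation, and the supremum runs over finite families $(t_k,v_k)$ with $\sum_k|v_k|_1\le1$.

**Theorem 2.2.** *Let $X,Y$ be moving averages with continuous paths, and let $\varepsilon>0$. As $L\to\infty$:*

1. *There is a coupling for which $\mathbb P\big(\|X-Y\|_{[0,L]}\le(\kappa(X,Y)+\varepsilon)r_L\big)\to1$.*
2. *For any couplings, possibly depending on $L$, $\mathbb P\big(\|X-Y\|_{[0,L]}\le(\kappa(X,Y)-\varepsilon)r_L\big)\to0$.*

This is the counterpart, for the uniform norm, of the formula of Gray et al. (1975). The proof, in Appendix B.3, applies Theorem 2.1 on overlapping blocks. The blocks are joined by windows whose squares sum to one, a device borrowed from local cosine bases (Coifman and Meyer, 1991). With these windows, the overlaps do not increase the constant.

## 3 Hawkes counter model

### 3.1 The model

**The two-layer network.** We recall the setting of Theorem 3.6 of Jaffard et al. (2025). The presented object and the weights $w^{i\to j}\ge0$ are fixed. After summing $n$ copies, the inputs $i\in I$ are independent Poisson processes $\Pi^i$ of rates $n\gamma^i$. Output $j\in J$ has count $N^j$ and intensity
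$$\sum_{i\in I}w^{i\to j}\int_0^tg(t-s)\,d\Pi^i_s,\qquad g(t)=S^{-1}g_0(t/S).$$
The shape $g_0$ is a fixed probability density on $[0,1]$, any other mass being absorbed in the weights. The number $S=S_n$ is the synaptic time scale. The largest scale allowed by Jaffard et al. is $S=n^{-1/2}$. Silent outputs are discarded, so $\bar\lambda^j=\sum_iw^{i\to j}\gamma^i>0$ for all $j$.

**General networks.** Our proofs only use a cluster structure. Ancestors arrive on $\mathbb R_+$ as a Poisson process of rate $n\Gamma$. The ancestor at time $s$ carries an independent copy $\xi_s$ of a vector $\xi=(\xi^j)_{j\in J}$ of finite point measures on $\mathbb R_+$. Neither $\Gamma$ nor the law of $\xi$ depends on $n$. The counts are
$$N^j_t=\sum_{s\le t}\xi^j_s\big([0,(t-s)/S]\big).$$
We set
$$|\xi|=\sum_j\xi^j(\mathbb R_+),\qquad \bar\lambda=\Gamma\,\mathbb E\,\xi(\mathbb R_+),\qquad \Sigma=\Gamma\,\mathbb E\big[\xi(\mathbb R_+)\xi(\mathbb R_+)^\top\big].$$

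**Assumption 3.1 (Clusters).** The matrix $\Sigma$ is invertible, and for some $c>0$,
$$\mathbb E\Big[e^{c|\xi|}\Big(1+\sum_j\int u\,\xi^j(du)\Big)\Big]<\infty .$$

In the two-layer network, $\Gamma=\sum_i\gamma^i$ and the ancestors are the input spikes. An ancestor has type $i$ with probability $\gamma^i/\Gamma$. Given its type, the $\xi^j$ are independent Poisson processes of intensities $w^{i\to j}g_0$. Hence
$$\Sigma_{jj'}=\sum_iw^{i\to j}w^{i\to j'}\gamma^i+\mathbb 1_{j=j'}\bar\lambda^j,$$
and Assumption 3.1 holds.

The assumption also covers finite linear Hawkes networks with hidden layers and recurrent connections, through the representation of Hawkes and Oakes (1974). Take baselines $n\gamma^i$ and nonnegative kernels $S^{-1}h_{ii'}(\cdot/S)$ with finite first moments. Suppose that the matrix $A$ of their masses has spectral radius less than $1$, and discard silent neurons. The size $Z$ of a cluster then has an exponential moment. Given the genealogy, the sum of its rescaled spike times has mean at most $\Box Z^2$. Finally, $\Sigma$ is a principal submatrix of $(\mathrm{Id}-A)^{-1}\Lambda(\mathrm{Id}-A)^{-\top}$, where $\Lambda$ is the positive diagonal matrix of mean rates (Bacry et al., 2013).

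**The DDM.** The associated diffusion is
$$W_t=\mathbb EN_t+\sqrt n\,\Sigma^{1/2}B_t .$$
For the two-layer network, this is the process of Jaffard et al. (2025).

**Assumption 3.2 (Time scale).** As $n\to\infty$, $S\to0$ and $nS/\log n\to\infty$.

### 3.2 Optimal coupling of the trajectories

Let $\varphi:\mathbb R\to\mathbb R^J$, and let $V(\varphi)$ be the sum of the total variations of its coordinates. In the stationary regime, the statistic $\int\varphi(t/S)\cdot dN_t$ has variance $nS\,\sigma_N(\varphi)^2$. The same statistic of $W$ has variance $nS\,\sigma_W(\varphi)^2$. Here
$$\sigma_N(\varphi)^2=\Gamma\int_{\mathbb R}\mathbb E\Big[\Big(\int\varphi(s+u)\cdot\xi(du)\Big)^2\Big]ds,\qquad \sigma_W(\varphi)^2=\int_{\mathbb R}\varphi(s)^\top\Sigma\varphi(s)\,ds .$$

**Definition 3.3 (Coupling constant).** The coupling constant of the network is
$$\kappa=\sup\big\{|\sigma_N(\varphi)-\sigma_W(\varphi)|:\ \varphi\text{ a compactly supported step function},\ V(\varphi)\le1\big\}.$$

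It depends on neither $n$ nor $S$. We set
$$D_n=\sqrt{2nS\log(1/S)} .$$

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold. Let $0\le T_0<T$ and $\varepsilon>0$ be fixed. Then $\kappa<\infty$, and as $n\to\infty$:*

1. *There are couplings of $N$ and $W$ for which $\mathbb P\big(\|N-W\|_{[0,T]}\le(\kappa+\varepsilon)D_n\big)\to1$.*
2. *For any couplings of $N$ and $W$, $\mathbb P\big(\|N-W\|_{[T_0,T]}\le(\kappa-\varepsilon)D_n\big)\to0$.*

Thus, for every fixed $\alpha\in(0,1)$, the smallest error that can be guaranteed with probability $1-\alpha$ is $(\kappa+o(1))D_n$. For $S=n^{-1/2}$ it is
$$(\kappa+o(1))\,n^{1/4}(\log n)^{1/2}.$$
Proposition 4.1 shows that $\kappa>0$ for every two-layer network. Under the hypotheses of Jaffard et al. (2025), the power $n^{1/4}$ therefore cannot be lowered. For a kernel of fixed shape, the power of the logarithm drops from $3/4$ to exactly $1/2$.

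The proof is in Appendix B.4. It replaces $N$ by a Gaussian process with nearly the same covariance, removes the low frequencies, on which the two models agree, and applies Theorem 2.2.

### 3.3 Optimal coupling of the reaction times

For $Z\in\{N,W\}$, let $\tau^Z(\theta)$ be the first time a coordinate of $Z$ reaches $n\theta$. That coordinate is the chosen category. We omit the truncation of reaction times by a minimal and a maximal duration.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold, and that $\bar\lambda^{j^*}>\bar\lambda^j$ for all $j\ne j^*$. Let $\kappa_*$ be the coupling constant of output $j^*$ alone. Fix $0<\theta_1<\theta_2$ and $\varepsilon>0$, and set*
$$\mathcal E_n=n\bar\lambda^{j^*}\sup_{\theta_1\le\theta\le\theta_2}|\tau^N(\theta)-\tau^W(\theta)| .$$
*With probability tending to $1$, both models choose $j^*$ for all these thresholds. Moreover:*

1. *There are couplings for which $\mathbb P(\mathcal E_n\le(\kappa_*+\varepsilon)D_n)\to1$.*
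2. *For any couplings, $\mathbb P(\mathcal E_n\le(\kappa_*-\varepsilon)D_n)\to0$.*

For $S=n^{-1/2}$, the best accuracy over a range of thresholds is
$$\big(\kappa_*/\bar\lambda^{j^*}+o(1)\big)\,n^{-3/4}(\log n)^{1/2}.$$
The exponent $3/4$ of Jaffard et al. (2025) is therefore optimal in this uniform sense. Our lower bound does not concern the error at one prescribed threshold.

## 4 The constant of the two-layer network

Write $(\varphi\star g_0)(s)=\int\varphi(s+u)g_0(u)\,du$. For the two-layer network,
$$\sigma_N(\varphi)^2=\sum_j\bar\lambda^j\|\varphi^j\|_2^2+\sum_i\gamma^i\Big\|\sum_jw^{i\to j}\varphi^j\star g_0\Big\|_2^2,\tag{3}$$
and $\sigma_W(\varphi)^2$ is the same expression without $\star\,g_0$. The constant thus measures the input noise that the synapses smooth out and the DDM retains.

Let $\kappa_j$ be the constant of output $j$ alone. It depends on the weights only through $a=\sum_iw^{i\to j}\gamma^i$ and $b=\sum_i(w^{i\to j})^2\gamma^i$. With $\hat g_0$ the Fourier transform of $g_0$, set
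$$\delta(\omega)=\sqrt{a+b}-\sqrt{a+b|\hat g_0(\omega)|^2},\qquad \kappa_{\rm lin}^2=\frac1{2\pi}\int_{\mathbb R}\frac{\delta(\omega)^2}{\omega^2}\,d\omega .$$

The number $\kappa_{\rm lin}$ limits what time-invariant linear couplings can achieve, even when $N$ is replaced by a Gaussian process. Indeed, suppose that the two rescaled processes are filters of one white noise, and that their difference is a moving average with kernel $h$. The triangle inequality for transfer functions gives $|\omega||\hat h(\omega)|\ge\delta(\omega)$, as in Gray et al. (1975). The difference then has variance at least $\kappa_{\rm lin}^2$. By Lemma B.1, its maximum on $[0,L]$ is at least $(\kappa_{\rm lin}+o_P(1))r_L$.

**Proposition 4.1.** *Consider a two-layer network.*

1. *For each output, $0<\kappa_j<\kappa_{\rm lin}$.*
2. *If $g_0=\mathbb 1_{[0,1]}$ and $a=b=\gamma$, then $0.083\sqrt\gamma\le\kappa_j\le0.110\sqrt\gamma$, whereas $\kappa_{\rm lin}\ge0.111\sqrt\gamma$.*
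3. *We have $\kappa\ge\max_j\kappa_j$, with equality if no active input is shared by two outputs. If all outputs have the same weights, then*
$$\kappa\ge\sqrt{\frac{a+b}{a/|J|+b}}\;\kappa_j .$$

Item 2 describes the winning neuron in the rocket task of Jaffard et al. (2025), with its limit weights and a uniform kernel. The last inequality applies before learning, when all weights are equal. Shared inputs then make the outputs strictly harder to couple together than one at a time.

## 5 Conclusion

The best coupling between a Hawkes counter and its DDM has error $(\kappa+o(1))\sqrt{2nS\log(1/S)}$. This error is caused by the duration of synaptic action, and its constant depends only on second moments. For one output of the two-layer network, time-invariant linear couplings nevertheless fail to attain it.

Our coupling comes from an existence theorem and is not explicit. The constant is given by a variational formula, which we bound but do not solve in closed form. We also do not treat the regime $nS=O(\log n)$, where the error of the first Gaussian approximation is no longer negligible.

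## Appendix A Table of notations

| Notation | Description |
|---|---|
| $n$, $S$ | number of copies, synaptic time scale |
| $\Gamma$, $\xi$ | ancestor rate per copy, cluster of output spikes |
| $\bar\lambda$, $\Sigma$ | limiting drift and covariance per copy |
| $V(\varphi)$ | total variation of a test function |
| $\sigma_N$, $\sigma_W$ | normalized standard deviations of a linear statistic |
| $\kappa$, $D_n$ | coupling constant, scale $\sqrt{2nS\log(1/S)}$ |
| $K_X$, $M_X$ | Cameron–Martin ball of $X$, median of its norm |
| $m$, $L$ | rescaled intensity $nS$ and horizon $T/S$ |
| $r_L$, $d_n$ | $\sqrt{2\log L}$ and $\sqrt m\,r_L$ |

## Appendix B Proofs

### B.1 Preliminary lemmas

For a centered Gaussian vector $X$ in a separable Banach space, $K_X$ is compact, convex and symmetric, with support function $\sigma_X$ (Bogachev, 1998). We use the following published results.

- **(I) Isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). If $A$ is closed and $\mathbb P(X\in A)\ge1/2$, then $\mathbb P(X\notin A+rK_X)\le\bar\Phi(r)$ for $r\ge0$.
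- **(CM) Shifts** (the Cameron–Martin formula and Jensen's inequality; Bogachev, 1998). If $A$ is a symmetric Borel set and $h\in rK_X$, then $\mathbb P(X\in h+A)\ge e^{-r^2/2}\mathbb P(X\in A)$.
- **(S) Marriage theorem** (Strassen, 1965, Theorem 11). Let $X,Y$ take values in a Polish space $E$, and let $\mathcal R\subset E^2$ be closed. Suppose $\mathbb P(X\in A)+\mathbb P(Y\in A')\le1$ for all Borel sets with $(A\times A')\cap\mathcal R=\emptyset$. Then some coupling is carried by $\mathcal R$.
- **(Z) Strong approximation** (Zaitsev, 1998). A centered random walk in a fixed finite dimension, whose steps have an exponential moment, can be coupled to the Gaussian walk of the same covariance with maximal error $O_P(\log k)$ over the first $k$ steps.

In (Z), a singular covariance is handled by restricting to its range. The result extends to centered compound Poisson processes with exponential moments, because their oscillations over unit intervals, like those of Brownian motion, have exponential moments.

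**Lemma B.1.**

1. *Let $Z$ be a continuous centered Gaussian process whose law is invariant under a time shift $\ell>0$. If its coordinates have variance at most $s^2$, then $\|Z\|_{[0,L]}\le(s+o_P(1))r_L$.*
2. *Let $(A_k)$ be a centered stationary Gaussian sequence with variance $s^2$ and covariance tending to $0$. Its maximum over a number of consecutive indices of order $L$ is $(s+o_P(1))r_L$.*

*Proof.* The Cameron–Martin ball of $Z$ on $[0,\ell]$ lies in the uniform ball of radius $s$. By (I), $\mathbb P(\|Z\|_{[0,\ell]}>M+sr)\le\bar\Phi(r)$, where $M$ is a median. A union bound over the blocks proves item 1.

The upper bound in item 2 is also a union bound. For the lower bound, take an arithmetic progression of indices along which correlations are at most $\varepsilon$. By Slepian's lemma, the maximum stochastically dominates that of $s(\sqrt\varepsilon\,G_0+\sqrt{1-\varepsilon}\,G_k)$, $k\ge1$, with independent standard normal $G_k$. The latter maximum is $(s\sqrt{1-\varepsilon}+o_P(1))r_L$. Let $\varepsilon\to0$. ∎

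**Lemma B.2.** *Let $Z=\sum_sF(s,\xi_s)$, where the sum runs over Poisson ancestors of rate $\mu$ in a bounded interval and $|F(s,\xi)|\le|\xi|$. Let $v>0$ satisfy $v\ge\mu\int\mathbb E[F(s,\xi)^2e^{c|\xi|/2}]\,ds$. Then, for $y>0$,*
$$\mathbb P\big(|Z-\mathbb EZ|>\sqrt{2vy}+4y/c\big)\le2e^{-y}.$$

*Proof.* Campbell's formula and $e^x-1-x\le x^2e^{|x|}/2$ give $\log\mathbb Ee^{z(Z-\mathbb EZ)}\le z^2v/2$ for $|z|\le c/2$. Apply Markov's inequality with $z=\pm\min(c/2,\sqrt{2y/v})$. ∎

For the increment of $N^j$ over an interval of length $u$, we have $0\le F\le|\xi|$ and $\int F\,ds\le u|\xi|$. Hence
$$\text{its mean is at most }\Box\,nu,\text{ and Lemma B.2 applies with }v=\Box\,nu.\tag{4}$$
These constants depend only on $\Gamma$, $c$ and the law of $|\xi|$.

### B.2 Proof of Theorem 2.1

Let $\mathbb B$ be the closed unit ball of $E$, and let $M=M_X+M_Y$. The closed convex set $K_Y+\kappa\mathbb B$ has support function $\sigma_Y+\kappa\|\cdot\|\ge\sigma_X$. By separation and symmetry,
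$$K_X\subset K_Y+\kappa\mathbb B,\qquad K_Y\subset K_X+\kappa\mathbb B.\tag{5}$$

Fix $\eta>0$ and define
$$\varrho_X(x)=\min\{r\ge0:\ \operatorname{dist}(x,rK_X)\le M_X+\eta r\}.$$
Define $\varrho_Y$ likewise. The distance is continuous and nonincreasing in $r$, and $1$-Lipschitz in $x$. Hence $\varrho_X$ is finite and $\eta^{-1}$-Lipschitz. By (I),
$$\mathbb P(\varrho_X(X)>r)\le\bar\Phi(r),\tag{6}$$
and the same holds for $Y$. Consider the closed set
$$\mathcal R=\big\{(x,y):\ \|x-y\|\le M+(\kappa+\eta)\max(\varrho_X(x),\varrho_Y(y))\big\}.$$

• *The marriage condition.* Let $A\times A'$ be disjoint from $\mathcal R$, and put $p=\mathbb P(X\in A)$ and $p'=\mathbb P(Y\in A')$. If both exceeded $1/2$, then $A$ would meet $M_X\mathbb B$ and $A'$ would meet $M_Y\mathbb B$. This would give a point of $\mathcal R$. By symmetry, we may therefore assume $0<p\le1/2$.

Take $r\ge0$ with $\bar\Phi(r)<p$. By (6), some $x\in A$ has $s=\varrho_X(x)\le r$. By (5) and compactness, there is $h\in sK_Y$ with
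$$\|x-h\|\le M_X+(\kappa+\eta)s .$$
Every $y\in h+M_Y\mathbb B$ then satisfies $(x,y)\in\mathcal R$, so this ball does not meet $A'$. By (CM),
$$1-p'\ge\tfrac12e^{-s^2/2}\ge\tfrac12e^{-r^2/2}\ge\bar\Phi(r).$$
Letting $\bar\Phi(r)$ increase to $p$ gives $p+p'\le1$.

• *Construction.* By (S), some coupling is carried by $\mathcal R$. By (6), it satisfies (1) with $\kappa+\eta$ in place of $\kappa$. The set of couplings is weakly compact, so we can take a limit point as $\eta\to0$. For each $\eta_0>0$, the portmanteau theorem bounds its mass on the open set $\{\|x-y\|>M+(\kappa+\eta_0)r\}$ by $2\bar\Phi(r)$. Letting $\eta_0\to0$ proves (1).

• *Optimality.* Suppose (1) holds with $0\le\kappa'<\kappa$ and a constant $M'$. Exchanging $X$ and $Y$ if needed, choose $\|f\|\le1$ with $\sigma_X(f)>\sigma_Y(f)+\kappa'$. For all $r\ge0$,
$$\mathbb P\big(f(X)>M'+(\sigma_Y(f)+\kappa')r\big)\le3\bar\Phi(r).$$
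Since $f(X)$ is normal with standard deviation $\sigma_X(f)$, this fails for large $r$. ∎

### B.3 Proof of Theorem 2.2

Write $\kappa=\kappa(X,Y)$.

• *Lower bound.* Fix a family as in (2). Set $A_t=\sum_kv_k\cdot X_{t+t_k}$, and define $A'_t$ from $Y$ in the same way. These are moving averages, so their covariances tend to $0$. Taking maxima over the integers $t$ for which all $t+t_k$ lie in $[0,L]$, we have
$$\|X-Y\|_{[0,L]}\ge\big|\max_tA_t-\max_tA'_t\big| .$$
By Lemma B.1, the right side is $(|\operatorname{sd}A_0-\operatorname{sd}A'_0|+o_P(1))r_L$, whatever the coupling. Choosing a nearly optimal family proves item 2.

• *Reduction to independent blocks.* Fix $\ell>0$. For $k\in\mathbb Z$, let $I_k=[(k-1)\ell,(k+1)\ell]$ and
$$\chi_k(t)=\cos\Big(\frac{\pi(t-k\ell)}{2\ell}\Big)\mathbb 1_{I_k}(t).$$
The vector $(\chi_k(t))_k$ is nonnegative, has Euclidean norm $1$, and moves with speed $\pi/(2\ell)$.

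Let $X^{(k)}$ be copies of $X$ driven by independent Brownian motions $B^{(k)}$. Then $dB=\sum_k\chi_k\,dB^{(k)}$ defines a standard Brownian motion, which we use to drive $X$. With $\tilde X_t=\sum_k\chi_k(t)X^{(k)}_t$, we have
$$X_t-\tilde X_t=\sum_k\int h(t-s)\big(\chi_k(s)-\chi_k(t)\big)\,dB^{(k)}_s .$$
This Gaussian process is continuous, and its law is invariant under the shift $\ell$. Its coordinates have variance at most
$$\int|h(u)|^2\min\Big(2,\frac{\pi^2u^2}{4\ell^2}\Big)du,$$
where $|h|$ is the Frobenius norm. This tends to $0$ as $\ell\to\infty$. Construct $(Y,\tilde Y)$ in the same way. By Lemma B.1, we can fix $\ell$ so that, with probability tending to $1$,
$$\|X-\tilde X\|_{[0,L]}\le\varepsilon r_L/3,\qquad\|Y-\tilde Y\|_{[0,L]}\le\varepsilon r_L/3.\tag{7}$$

• *Coupling of the blocks.* Apply Theorem 2.1 to $X^{(k)}$ and $Y^{(k)}$ in $C(I_k;\mathbb R^J)$, independently for each $k$. The dual unit ball consists of vector measures of total variation at most $1$. Moving such a measure to a fine grid does not increase its norm. By continuity of the covariances, it changes the two standard deviations arbitrarily little. The constant of Theorem 2.1 is therefore at most $\kappa$.

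The variables $R_k=\|X^{(k)}-Y^{(k)}\|_{I_k}$ are independent. Each is stochastically dominated by $M+\kappa|G|$, where $G$ is standard normal and $M$ depends on $\ell$ but not on $k$. By the Cauchy–Schwarz inequality,
$$\|\tilde X-\tilde Y\|_{[k\ell,(k+1)\ell]}\le(R_k^2+R_{k+1}^2)^{1/2}.$$
A standard normal vector in the plane has norm larger than $r$ with probability $e^{-r^2/2}$. Hence
$$\mathbb P\big(\|\tilde X-\tilde Y\|_{[0,L]}>\sqrt2M+\kappa r\big)\le(L/\ell+1)e^{-r^2/2}.$$
For $r=r_L+1$, this tends to $0$. Gluing the couplings $(X,\tilde X)$, $(\tilde X,\tilde Y)$ and $(\tilde Y,Y)$, and using (7), proves item 1. ∎

### B.4 Proof of Theorem 3.4

In this subsection, time is measured in units of $S$. Ancestors then have rate $m\Gamma$ with $m=nS$, the horizon is $L=T/S$, and (4) holds with $m$ in place of $n$. A bar on a process denotes centering. Thus $\bar W=\sqrt m\,Y$, where $Y$ is a Brownian motion with covariance $\Sigma$, and $N-W=\bar N-\bar W$.

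Put $d_n=\sqrt m\,r_L$ and $x=\sqrt{m/\log L}$. By Assumption 3.2,
$$d_n\sim D_n,\qquad x\to\infty,\qquad \log L\le d_n/x,\qquad\log(mL)=o(d_n).\tag{8}$$

• *Discretization of the delays.* Fix an integer $q\ge1$. Let $\xi_q$ be the image of $\xi$ under $u\mapsto\min(\lfloor qu\rfloor/q,\,q)$. It is carried by the points $u_l=l/q$, $0\le l\le q^2$, and has the same total masses as $\xi$. Let $N^q$, $\sigma_q$ and $\kappa^{(q)}$ be defined like $N$, $\sigma_N$ and $\kappa$, with $\xi_q$ in place of $\xi$. The matrix $\Sigma$ is unchanged. Set
$$R^j(u)=\xi^j_q([0,u])-\xi^j([0,u]),\qquad e_q^2=\max_j\Gamma\int_0^\infty\mathbb E\big[R^j(u)^2e^{c|\xi|/2}\big]du,$$
with $R^j(u)=0$ for $u<0$.

We have $0\le R^j(u)\le\xi^j((u,\infty))$. For $u<q$ we also have $R^j(u)\le\xi^j((u,u+1/q))$. Since $\int_0^\infty\xi^j((u,\infty))^2du\le|\xi|\int u\,\xi^j(du)$, Assumption 3.1 and dominated convergence give $e_q\to0$.

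Up to finitely many values, a test function can be written
$$\varphi=\sum_kv_k\mathbb 1_{(-\infty,t_k]},\qquad\sum_kv_k=0,\qquad\sum_k|v_k|_1=V(\varphi).\tag{9}$$
Then $\int\varphi(s+u)\cdot(\xi_q-\xi)(du)=\sum_kv_k\cdot R(t_k-s)$. Minkowski's inequality gives $|\sigma_q(\varphi)-\sigma_N(\varphi)|\le e_qV(\varphi)$. The same argument, with all the mass of $\xi$ moved to $0$, compares $\sigma_N$ with $\sigma_W$ and shows that $\kappa<\infty$. It follows that
$$|\kappa^{(q)}-\kappa|\le e_q.\tag{10}$$

Let $\beta=(\beta^l)_{0\le l\le q^2}$ be a two-sided Brownian motion whose covariance has blocks
$$C_{ll'}=\Gamma\,\mathbb E\big[\xi_q(\{u_l\})\,\xi_q(\{u_{l'}\})^\top\big].$$
Then $\sum_{l,l'}C_{ll'}=\Sigma$, so $\sum_l\beta^l$ has the law of $Y$ on $\mathbb R_+$. Moreover,
$$\sigma_q(\varphi)^2=\sum_{l,l'}\int\varphi(s+u_l)^\top C_{ll'}\,\varphi(s+u_{l'})\,ds.\tag{11}$$
Define the Gaussian process $X_t=\sum_l\beta^l_{t-u_l}$.

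**Lemma B.3.** *For fixed $q$, there are couplings such that $\|\bar N-\sqrt m\,X\|_{[0,L]}\le(2e_q+o_P(1))d_n$.*

*Proof.* We can write $N^q_t=\sum_lP^l_{(t-u_l)_+}$, where $(P^l)_l$ is a compound Poisson process of rate $m\Gamma$ with jumps $(\xi_q(\{u_l\}))_l$. Its dimension is fixed. By (Z) and Brownian scaling, $\bar P$ can be coupled to $\sqrt m\,\beta$ on $[0,L]$ with error $O_P(\log(mL))$. Dropping the positive parts in the arguments of $\beta$ costs $O_P(\sqrt m)$. By (8),
$$\|\bar N^q-\sqrt m\,X\|_{[0,L]}=o_P(1)\,d_n.$$

It remains to compare $N$ and $N^q$, built from the same clusters. Fix $k_0\ge1$. Apply Lemma B.2 with $F=R^j(t-s)$ and $y=2\log L$. A union bound shows that each coordinate of $\bar N^q-\bar N$ is at most $(2e_q+o_P(1))d_n$ in absolute value on the grid $2^{-k_0}\mathbb Z\cap[0,L]$.

To pass from the grid to all times, let $Z$ be a coordinate of $N$ or $N^q$. Apply (4) and Lemma B.2, with $y=2\log L+k$, to every dyadic interval of length $2^{-k}$ in $[0,\lceil L\rceil]$, for all $k\ge0$. Outside an event of probability $O(1/L)$, the increment of $\bar Z$ on each such interval is bounded in absolute value by
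$$b_k=\Box\,d_n\Big(\sqrt{(k+2)2^{-k}}+\frac{k+2}{x}\Big).$$
Let $k_1=\lceil2\log_2x\rceil$. Since $Z$ is nondecreasing, inside an interval of level $k_1$ the process $\bar Z$ differs from its initial value by at most $b_{k_1}+\Box\,m2^{-k_1}$. Also $m2^{-k_1}\le\log L=o(d_n)$. Summing over the levels $k_0<k\le k_1$, and using $k_1^2/x\to0$, we get
$$\sup_{t\le L}\big|\bar Z_t-\bar Z_{2^{-k_0}\lfloor2^{k_0}t\rfloor}\big|\le d_n\Big(\Box\sum_{k>k_0}\sqrt{(k+2)2^{-k}}+o(1)\Big).$$
The series tends to $0$ as $k_0\to\infty$, which proves the lemma. ∎

• *Lower bound.* Glue any coupling of $(N,W)$ to that of Lemma B.3. Fix $\varphi$ as in (9), with $V(\varphi)\le1$. The sequences $\sum_kv_k\cdot X_{t+t_k}$ and $\sum_kv_k\cdot Y_{t+t_k}$, indexed by integers $t$, are stationary and Gaussian with finite range of dependence. Their variances are $\sigma_q(\varphi)^2$ and $\sigma_W(\varphi)^2$. The interval $[T_0/S,L]$ has length of order $L$. Comparing maxima as in Appendix B.3 gives
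$$\|X-Y\|_{[T_0/S,L]}\ge\big(|\sigma_q(\varphi)-\sigma_W(\varphi)|+o_P(1)\big)r_L .$$
Choose $\varphi$ within $\varepsilon/2$ of the supremum $\kappa^{(q)}$. By (10) and Lemma B.3,
$$\|N-W\|_{[T_0/S,L]}\ge\big(\kappa-3e_q-\varepsilon/2+o_P(1)\big)d_n.$$
Taking $q$ large proves item 2.

• *Removal of the low frequencies.* For $\rho>0$, let $U=(U^l)_l$ be the stationary Ornstein–Uhlenbeck process with covariance $Ce^{-\rho|t-s|}/(2\rho)$. Define the continuous moving averages
$$X^\rho_t=\sum_lU^l_{t-u_l},\qquad Y^\rho_t=\sum_lU^l_t .$$

**Lemma B.4.** *For fixed $q$, $\limsup_{\rho\to0}\kappa(X^\rho,Y^\rho)\le\kappa^{(q)}$.*

*Proof.* Take a family as in (2), and set
$$\varphi(s)=\sum_kv_ke^{-\rho(t_k-s)}\mathbb 1_{s\le t_k}.$$
The process $U$ has the law of $\int_{-\infty}^te^{-\rho(t-s)}d\beta_s$. Hence the two standard deviations in (2) are $\sigma_q(\varphi)$ and $\sigma_W(\varphi)$. The jumps of $\varphi$ have total size at most $1$, and $\varphi'=\rho\varphi$ elsewhere. Since $\rho\int|\varphi|_1\le1$, we have $V(\varphi)\le2$. Also $\sup|\varphi|_1\le1$.

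Let $Q$ be the symmetric bilinear form associated with $\sigma_q^2-\sigma_W^2$. By (11),
$$Q(\varphi,\psi)=\sum_{l,l'}\int\big(\varphi(s+u_l-u_{l'})-\varphi(s)\big)^\top C_{ll'}\,\psi(s)\,ds .$$
Any function of bounded variation satisfies $\int|\varphi(s+u)-\varphi(s)|_1ds\le|u|V(\varphi)$. Therefore, for square integrable $\varphi$ and $\psi$,
$$|Q(\varphi,\psi)|\le\Box_qV(\varphi)\sup|\psi|_1.\tag{12}$$

Fix $\eta\in(0,1)$. If $\sigma_W(\varphi)\ge1/\eta$, then
$$|\sigma_q(\varphi)-\sigma_W(\varphi)|\le|Q(\varphi,\varphi)|/\sigma_W(\varphi)\le\Box_q\eta .$$

Otherwise, $\int|\varphi|_1^2\le\Box\,\eta^{-2}$ because $\Sigma$ is invertible. In this case we cut off the small values of $\varphi$. Let
$$\zeta(z)=\min\big\{1,\,(1+\eta\log(z/\eta))_+\big\},\qquad\psi=\zeta(|\varphi|_1)\,\varphi .$$
The function $\zeta$ equals $1$ above $\eta$, vanishes below $\eta'=\eta e^{-1/\eta}$, and satisfies $0\le z\zeta'(z)\le\eta$. So $v\mapsto\zeta(|v|_1)v$ is $(1+\eta)$-Lipschitz for $|\cdot|_1$. Consequently, $\psi$ has compact support, $\sup|\varphi-\psi|_1\le\eta$, and
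$$V(\psi)\le(1+\eta)\Big(1+\rho\int|\varphi|_1\mathbb 1_{|\varphi|_1\ge\eta'}\Big)\le(1+\eta)\Big(1+\frac{\Box\,\rho}{\eta^2\eta'}\Big).$$
This is at most $1+2\eta$ for $\rho$ small, uniformly over the family.

Sampling $\psi$ on finer and finer grids gives step functions that converge to it in $L^2$ and have no larger variation. Both $\sigma_q$ and $\sigma_W$ are continuous on $L^2$. Hence
$$|\sigma_q(\psi)-\sigma_W(\psi)|\le(1+2\eta)\kappa^{(q)}.$$

We transfer this bound to $\varphi$. By (12),
$$|Q(\varphi,\varphi)-Q(\psi,\psi)|=|Q(\varphi+\psi,\varphi-\psi)|\le\Box_q\eta .$$
Next, $\sigma_W(\varphi)\ge\sigma_W(\psi)$ because $0\le\zeta\le1$. Finally, for fixed $z$, the function $y\mapsto|\sqrt{y+z}-\sqrt y|$ is nonincreasing on its domain. With $y=\sigma_W(\varphi)^2$, these three facts give
$$|\sigma_q(\varphi)-\sigma_W(\varphi)|\le\Box_q\sqrt\eta+\big|\sqrt{y+Q(\psi,\psi)}-\sqrt y\big|\le\Box_q\sqrt\eta+(1+2\eta)\kappa^{(q)}.$$
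Since $\eta$ is arbitrary, the lemma follows. ∎

• *Upper bound.* By Theorem 2.2 and gluing, we can couple two copies $U,\tilde U$ of the Ornstein–Uhlenbeck process so that, with probability tending to $1$,
$$\|X^\rho-Y^\rho\|_{[0,L]}\le\big(\kappa(X^\rho,Y^\rho)+\varepsilon/4\big)r_L .$$
Here $X^\rho$ is built from $U$, and $Y^\rho$ from $\tilde U$. Take a third copy $U'$, independent of this pair, and set
$$\beta_t=U_t-U_0+\rho\int_0^tU'_s\,ds,\qquad\tilde\beta_t=\tilde U_t-\tilde U_0+\rho\int_0^tU'_s\,ds .$$

Each of these is a two-sided Brownian motion with covariance $C$. It suffices to check this for scalar $C=1$. The two summands are then independent Gaussian processes with stationary increments. Over a duration $t$, their variances are $(1-e^{-\rho t})/\rho$ and $t-(1-e^{-\rho t})/\rho$, which add up to $t$.

Build $X$ from $\beta$, and put $Y=\sum_l\tilde\beta^l$. Then
$$X_t-Y_t=X^\rho_t-Y^\rho_t+\sum_l(\tilde U^l_0-U^l_0)-\rho\sum_l\int_{t-u_l}^tU'^{\,l}_s\,ds .$$
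The sum of initial values is $O_P(1)$. The last term is a stationary Gaussian process whose coordinates have standard deviation at most $\Box_q\sqrt\rho$. Glue this coupling to that of Lemma B.3. By Lemma B.1,
$$\|N-W\|_{[0,L]}\le\big(\kappa(X^\rho,Y^\rho)+\varepsilon/4+\Box_q\sqrt\rho+2e_q+o_P(1)\big)d_n .$$
Choose $q$ large and then $\rho$ small. Lemma B.4 and (10) give item 1. ∎

### B.5 Proof of Theorem 3.5

We return to the original time unit. Put $\lambda=\bar\lambda^{j^*}$, $t_0=\theta_1/(2\lambda)$ and $T=2\theta_2/\lambda$.

• *Regularity of the trajectories.* We have $\mathbb EN^j_t=n\Gamma\int_0^t\mathbb E\,\xi^j([0,u/S])\,du$. On $[t_0,T]$, its slope is $n\bar\lambda^j(1+o(1))$ uniformly. Variances are $O(n)$, and $N$ is monotone. Hence both $N_t/n$ and $W_t/n$ converge to $\bar\lambda t$ in probability, uniformly on $[0,T]$.

It follows that, with probability tending to $1$, both models choose $j^*$ for all $\theta\in[\theta_1,\theta_2]$. Their reaction times also converge uniformly to $\theta/\lambda$. From now on, $N$ and $W$ denote coordinate $j^*$.

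Fix $\eta\in(0,1)$. With probability tending to $1$, for $Z\in\{N,W\}$ and all $t_0\le s\le t\le T$,
$$|Z_t-Z_s-n\lambda(t-s)|\le\eta n\lambda(t-s)+\Box_\eta\log n.\tag{13}$$
For $N$, apply (4) and Lemma B.2 with $y=3\log n$ to all pairs of points in a grid of mesh $1/n$. Then use
$$\sqrt{\Box\,n(t-s)y}\le\tfrac12\eta n\lambda(t-s)+\Box_\eta y,$$
and fill in the grid by monotonicity. For $W$, use Gaussian tails on the grid and the reflection principle between its points. This event is defined through each marginal separately, so it is likely under every coupling. Recall from (8) that $\log n=o(D_n)$.

• *Upper bound.* Let $\tau=\tau^N(\theta)$ and $\tau'=\tau^W(\theta)$. By (13), the jumps of $N$ in $(t_0,T]$ are at most $\Box_\eta\log n$. So $|N_\tau-n\theta|\le\Box_\eta\log n$, while $W_{\tau'}=n\theta$. Applying (13) to $W$ gives
$$(1-\eta)n\lambda|\tau-\tau'|\le\|N-W\|_{[0,T]}+\Box_\eta\log n .$$
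Use the coupling of Theorem 3.4 for $J=\{j^*\}$, and add the other coordinates by gluing. Taking $\eta$ small proves item 1.

• *Lower bound.* Fix $\theta_1/\lambda<t_1<t_2<\theta_2/\lambda$. With probability tending to $1$, for every $t\in[t_1,t_2]$ the threshold $\theta=N_t/n$ lies in $[\theta_1,\theta_2]$. The count is constant on $[\tau^N(\theta),t]$, so (13) gives $t-\tau^N(\theta)\le\Box_\eta(\log n)/n$. Since $W_{\tau^W(\theta)}=N_t$, a second use of (13) yields
$$\|N-W\|_{[t_1,t_2]}\le(1+\eta)\mathcal E_n+\Box_\eta\log n .$$
Item 2 of Theorem 3.4, applied on $[t_1,t_2]$, concludes the proof. ∎

### B.6 Proof of Proposition 4.1

• *Item 1.* We have $b>0$ because $a>0$. Also $|\hat g_0(\omega)|<1$ for $\omega\ne0$. By (3) and Plancherel's formula, $\sigma_N(\varphi)<\sigma_W(\varphi)$ for every $\varphi\ne0$. Hence $\kappa_j>0$.

The triangle inequality gives
$$\sigma_W(\varphi)-\sigma_N(\varphi)\le p(\varphi):=\Big(\frac1{2\pi}\int\delta^2|\hat\varphi|^2\Big)^{1/2}.$$
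Slicing a scalar step function along its level sets writes it as $\sum_kc_k\mathbb 1_{A_k}$, with bounded intervals $A_k$ and $2\sum_k|c_k|=V(\varphi)$. Since $p$ is a translation invariant seminorm,
$$\kappa_j^2\le\frac14\sup_{u>0}p(\mathbb 1_{[0,u]})^2=\sup_{u>0}\frac1{2\pi}\int\frac{\delta(\omega)^2}{\omega^2}\sin^2\frac{\omega u}2\,d\omega.\tag{14}$$
The function $\delta^2/\omega^2$ is integrable, since $\delta$ is bounded and $\delta(\omega)=O(\omega^2)$ at $0$. The last expression under the supremum is continuous in $u\ge0$ and strictly less than $\kappa_{\rm lin}^2$. By the Riemann–Lebesgue lemma, it tends to $\kappa_{\rm lin}^2/2$ as $u\to\infty$. Its supremum is therefore less than $\kappa_{\rm lin}^2$.

• *Item 2.* Take $\varphi=\frac14(\mathbb 1_{(0,1/2]}-\mathbb 1_{(-1/2,0]})$. Then $V(\varphi)=1$, $\|\varphi\|_2^2=1/16$ and $\|\varphi\star g_0\|_2^2=1/96$. Hence
$$\kappa_j\ge\sqrt\gamma\,\big(\sqrt{1/8}-\sqrt{7/96}\big)>0.083\sqrt\gamma .$$

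For the other two bounds, note that
$$\frac{\sqrt\gamma}{2\sqrt2}\,(1-|\hat g_0|^2)\le\delta\le\frac{\sqrt\gamma}{1+\sqrt2}\,(1-|\hat g_0|^2).$$
The function $(1-|\hat g_0|^2)/(i\omega)$ is the Fourier transform of $H(t)=\frac12\operatorname{sgn}(t)(1-|t|)_+^2$, and $\|H\|_2^2=1/10$. Thus $\kappa_{\rm lin}\ge\sqrt{\gamma/80}>0.111\sqrt\gamma$.

The product $H(t)H(t-u)$ can be negative only for $0<t<u$. There its absolute value is at most $(1-u/2)_+^4/4$. Therefore
$$\|H-H(\cdot-u)\|_2^2\le\frac15+\frac u2\Big(1-\frac u2\Big)_+^4\le0.28192,$$
the maximum being reached at $u=2/5$. By (14),
$$\kappa_j\le\frac{\sqrt{0.28192\,\gamma}}{2(1+\sqrt2)}<0.110\sqrt\gamma .$$

• *Item 3.* Test functions with one nonzero coordinate give $\kappa\ge\max_j\kappa_j$. If no active input is shared, both variances split into sums over $j$. The triangle inequality then gives $|\sigma_W(\varphi)-\sigma_N(\varphi)|\le\sum_j\kappa_jV(\varphi^j)$, which proves equality.

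For equal weights, take a nonzero scalar test function $\psi$ with $V(\psi)\le1$, and put $\varphi^j=\psi/|J|$ for all $j$. Let $y=\|\psi\|_2^2$, $z=\|\psi\star g_0\|_2^2\le y$ and $a'=a/|J|$. By (3),
$$\kappa\ge\frac{b(y-z)}{\sqrt{(a'+b)y}+\sqrt{a'y+bz}} .$$
Since $(a'y+bz)/(ay+bz)\le(a'+b)/(a+b)$, the right side is at least $\sqrt{(a+b)/(a'+b)}$ times the same expression with $a$ in place of $a'$. The supremum of the latter over $\psi$ is $\kappa_j$. ∎

## References

Bacry, E., Delattre, S., Hoffmann, M., Muzy, J.F.: Some limit theorems for Hawkes processes and application to financial statistics. Stochastic Process. Appl. 123, 2475–2499 (2013)

Bártfai, P.: Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. Studia Sci. Math. Hungar. 1, 161–168 (1966)

Besançon, E., Coutin, L., Decreusefond, L., Moyal, P.: Diffusive limits of Lipschitz functionals of Poisson measures. Ann. Appl. Probab. 34, 555–584 (2024)

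Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence (1998)

Borell, C.: The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 207–216 (1975)

Chevallier, J., Melnykova, A., Tubikanec, I.: Diffusion approximation of multi-class Hawkes processes: theoretical and numerical analysis. Adv. in Appl. Probab. 53, 716–756 (2021)

Coifman, R.R., Meyer, Y.: Remarques sur l'analyse de Fourier à fenêtre. C. R. Acad. Sci. Paris Sér. I 312, 259–261 (1991)

Coutin, L., Massat, B., Réveillac, A.: Quantification of limit theorems for Hawkes processes. arXiv:2503.21273 (2025)

Einmahl, U.: Extensions of results of Komlós, Major, and Tusnády to the multivariate case. J. Multivariate Anal. 28, 20–68 (1989)

Erdős, P., Rényi, A.: On a new law of large numbers. J. Analyse Math. 23, 103–111 (1970)

Gray, R.M., Neuhoff, D.L., Shields, P.C.: A generalization of Ornstein's $\bar d$ distance with applications to information theory. Ann. Probab. 3, 315–328 (1975)

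Hawkes, A.G., Oakes, D.: A cluster process representation of a self-exciting process. J. Appl. Probab. 11, 493–503 (1974)

Jaffard, S., Mezzadri, G., Reynaud-Bouret, P., Tanré, E.: Spiking neural models for decision-making tasks with learning. arXiv:2506.09087 (2025)

Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's and the sample DF. I. Z. Wahrscheinlichkeitstheorie verw. Gebiete 32, 111–131 (1975)

Lototsky, S.V.: A sharp rate of convergence in the functional central limit theorem with Gaussian input. arXiv:2209.08249 (2022)

Massat, B.: Limit theorems for non linear (compound marked) Hawkes processes. arXiv:2601.18236 (2026)

Ratcliff, R.: A theory of memory retrieval. Psychol. Rev. 85, 59–108 (1978)

Rüschendorf, L., Sei, T.: On optimal stationary couplings between stationary processes. Electron. J. Probab. 17 (2012). arXiv:1108.4086

Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423–439 (1965)

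Sudakov, V.N., Tsirelson, B.S.: Extremal properties of half-spaces for spherically invariant measures. Zap. Nauchn. Sem. LOMI 41, 14–24 (1974)

Zaitsev, A.Yu.: Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. ESAIM Probab. Statist. 2, 41–108 (1998)
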